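\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\def\x{\mathbf{x}}\def\ba{\mathbf{a}}\def\X{\mathbf{X}}\def\A{\mathbf{A}}
\def\bC{\mathbf{C}}\def\R{\mathbb{R}}\def\E{\mathbb{E}}
\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}\def\cE{\mathcal{E}}
\def\Prob{\operatorname{Prob}}\def\sd{\operatorname{sd}}
\def\Var{\operatorname{Var}}\def\Cov{\operatorname{Cov}}
\def\inn{\operatorname{int}}\def\tr{\operatorname{tr}}

\title[Sparse distributionally robust chance-constraints]
{An efficient approximation scheme for sparse distributionally robust
chance-constraints under Gaussian mixture ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

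\begin{document}

\begin{abstract}
Consider a polynomial chance-constraint that must hold for every mixture of a
family of Gaussian measures parametrized by a box. Lasserre and Weisser asked
whether sparsity can make such constraints scalable. Suppose that the
constraints and the log-densities follow a running intersection pattern, and
fix the degree, the clique size and the number of joint constraints. We compute
the worst-case violation probability of a decision within $\delta$,
deterministically, in time
\[(N\Gamma)^{C}\exp\big(C\log^{C}(1/\delta)\big).\]
Here $N$ is the input size, and $\Gamma$ bounds the coefficients, the
covariance matrices and the inverse standard deviations of the constraints. The
dimensions of the decision, the noise and the ambiguous parameter are
unrestricted. In the same time we solve the nonconvex chance-constrained
program globally, up to $\delta$, if the decision has fixed dimension, or if
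the ambiguous parameter has fixed dimension and enters only through the
constraint polynomials. The main ingredient is that the laws of normalized
sparse polynomials of Gauss--Markov vectors have polylogarithmic metric
entropy, uniformly in the dimension. Under the Exponential Time Hypothesis no
fully polynomial scheme exists, and the power of $\log(1/\delta)$ must grow
with the clique size. With an unbounded number of joint constraints, even
constant accuracy is NP-hard.
\end{abstract}
\maketitle

\section{Introduction}

\subsection*{Motivation}
A decision $\x\in\X\subset\R^n$ is to satisfy polynomial inequalities
$f_j>0$, $j=1,\ldots,s$, which also involve a noise $\omega\in\R^p$. In the
model of Lasserre and Weisser \cite{LW}, the law of $\omega$ is an unknown
mixture of measures $\mu_\ba$, $\ba\in\A\subset\R^t$. A decision is accepted
when its violation probability is below $\varepsilon$ for all such mixtures.
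This probability is linear in the mixing measure, so the accepted decisions
form the set
\begin{equation}\label{kappa}
\X^*_\varepsilon=\{\x\in\X:\kappa(\x)<\varepsilon\},\qquad
\kappa(\x):=\max_{\ba\in\A}\ \pi(\x,\ba),
\end{equation}
where $\pi(\x,\ba)$ is the $\mu_\ba$-probability that some $f_j$ is
nonpositive.

Extending \cite{lass17}, the authors of \cite{LW} approximate
$\X^*_\varepsilon$ from inside by sublevel sets of polynomials, obtained from a
hierarchy of semidefinite programs. Their aim is to minimize a polynomial over
the result. The moment matrices involved confine the method to a few variables,
and they ask whether sparsity patterns like those of Waki et al.\ \cite{waki}
can remove this limitation.

For deterministic problems the benefit of sparsity is well understood. The
sparse hierarchy converges under the running intersection property
\cite{lass06}, and Bienstock and Mu\~noz \cite{BM} obtain approximations of
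polynomial size when the cliques are bounded. Sparsity has also been used to
integrate against one fixed measure \cite{TWLH}. For convergence rates of dense
hierarchies see \cite{KH,STL}, and for a recent ambiguity set built from
Gaussian mixtures see \cite{DM}.

The function $\kappa$ combines a maximum with an integral, and the two do not
commute. The whole vector $\ba$ is chosen before any noise is seen. The effect
of a partial choice of $\ba$ is therefore a probability distribution, where
dynamic programming would need a number. The same difficulty appears when one
optimizes over $\x$ under a known distribution.

The closest approximation schemes that we know treat more special situations.
De and Servedio \cite{DS} approximate the Gaussian probability of one given
polynomial inequality, without optimization. Li and Yuan \cite{LY},
Daskalakis et al.\ \cite{DDDMS} and De \cite{De} optimize probabilities or
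chance-constraints for sums of independent random variables. De Campos
\cite{deC} maximizes marginal probabilities in graphical models of bounded
treewidth whose variables take a bounded number of values.

\subsection*{The uncertainty framework}
Let $\X=[-1,1]^n$, $\A=[-1,1]^t$ and
\begin{equation}\label{family}
d\mu_\ba(\omega)\ \propto\ \exp(-V(\x,\ba,\omega))\,d\omega ,
\end{equation}
where $V$ is a polynomial, quadratic and strictly convex in $\omega$. We allow
$V$ to depend on $\x$, and $f_j=f_j(\x,\ba,\omega)$ to depend on $\ba$.
Sparsity means that each monomial of $V$ and of the $f_j$ lies in a small
clique of variables. A single constraint may well involve all the variables.

\begin{ex}[Independent Gaussians]
Let each $\omega_i$ have its own ambiguous mean $m_i$ and inverse deviation
$b_i>0$, each in an interval. Then $V=\frac12\sum_ib_i^2(\omega_i-m_i)^2$ and
$t=2p$.
\end{ex}

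\begin{ex}[Linear stochastic systems]
Let $\omega=(\omega_1,\omega_2,\ldots)$ be the trajectory of
$\omega_{k+1}=A_k\omega_k+c_k+g_k$, with states of fixed dimension and
independent standard Gaussian vectors $g_k$. Let $A_k$ and $c_k$ be polynomials
in a few controls $\x_k$ and a few ambiguous parameters $\ba_k$. Then
$V=\frac12\sum_k|\omega_{k+1}-A_k\omega_k-c_k|^2$. For a budget constraint
$f=b-\sum_k\ell_k(\x_k,\omega_k)$ with polynomial stage costs, the clique size
does not depend on the horizon.
\end{ex}

\begin{ex}[Location and scale]\label{ex-scale}
Take $V=|\omega|^2/2$ and substitute $m_i(\ba)+\sigma_i(\ba)\omega_i$ for the
$i$-th noise in the constraints. Then $\ba$ enters only through the $f_j$.
Mixtures of exponential laws fit in the same way, since
$a(\omega_1^2+\omega_2^2)/2$ is exponential with mean $a$.
\end{ex}

\subsection*{Contribution}
Fix the degree $D$, the clique size $\tau$ and the number $s$ of constraints.
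Let $N$ be the input size and $\Gamma$ the conditioning parameter of Assumption
\ref{ass-cond}. We do each of (i)--(iii) below in time
\begin{equation}\label{time}
(N\Gamma)^{C}\exp\big(C\log^{C}(1/\delta)\big),
\end{equation}
where $C$ does not depend on $\delta$ (Theorem \ref{th-main}).

\smallskip
(i) For arbitrary $n,p,t$ we compute $\kappa(\x)$, and a worst-case parameter,
up to an error $\delta$ in probability.

(ii) For fixed $n$ and arbitrary $p,t$ we compute a polynomial $w$ with
\begin{equation}\label{sandwich}
\X^*_{\varepsilon-\delta}\ \subset\ \{\x\in\X:w(\x)<\varepsilon\}\ \subset\
\X^*_\varepsilon\qquad\text{for all }\varepsilon .
\end{equation}

(iii) We minimize a sparse polynomial over $\X^*_\varepsilon$ globally, up to
$\delta$ in cost and in risk level. This requires either that $n$ is fixed, or
that $t$ is fixed and $V$ does not depend on $\ba$. The second case includes
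ordinary Gaussian chance-constraints ($t=0$) with any number of decision and
noise variables.

(iv) We show that these statements cannot be improved in three directions
(\S\ref{sec-limits}). Under the Exponential Time Hypothesis, the power of
$\log(1/\delta)$ in \eqref{time} is at least $(\tau-3)/2$ for $D=4$ and
$\tau\ge6$. Task (i) is NP-hard when $s$ is unbounded. Task (iii) is NP-hard
when both $n$ and $t$ are unbounded.

\subsection*{Methodology}
We run a dynamic program over the clique tree whose states are probability
laws, and we discard any state that is close to one already stored. The running
time is governed by the number of essentially different laws. Theorem
\ref{th-entropy} bounds this number by $\exp(C\log^C(1/\eta))$ at resolution
$\eta$, in every dimension. A bound on moments alone would give an exponential
in a power of $1/\eta$.

Covers of quasi-polynomial size, built by matching moments or Fourier
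transforms and found by dynamic programming, are due to Daskalakis and
Papadimitriou \cite{DP} for sums of independent indicators. See \cite{DKS} for
the vector case. Conditioning on a few influential variables is the critical
index idea \cite{Ser,DSTW}. Decompositions of Gaussian polynomials from the top
degree downwards appear in \cite{Kane,DS}. What we need in addition is one
conditioning set of polylogarithmic size that works for almost all of its
values and for all relevant frequencies. We construct it with a determinant
potential.

\subsection*{Pros and cons}
The scheme is deterministic and needs no convexity. Its guarantee
\eqref{sandwich} holds at every point, and not only in volume. On the other
hand, it is not a semidefinite hierarchy, and its constants are far too large
for direct use. We do not determine the best power of $\log(1/\delta)$, and the
Poisson and binomial families of \cite{LW} are not covered.

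\section{Notation, definitions and preliminaries}

\subsection{Notation and definitions}
For a random variable $U$, let $\|U\|_k$ be its $L^k$ norm and $\sd(U)$ its
standard deviation. The distance $W_2$ between two laws on $\R^M$ is the
infimum of $(\E|Y-Y'|^2)^{1/2}$ over all couplings. The letters $c,C$ denote
positive constants that may change from line to line. They depend only on
$D,\tau,s,M$, and on $n$ or $t$ where these are declared fixed.

A \emph{clique tree of size $\tau$} is a tree $T$ whose nodes $v$ carry sets
$I_v$ of at most $\tau$ variables, such that the nodes containing any given
variable form a nonempty connected set. This is the running intersection
property. A polynomial, or a vector of polynomials, is \emph{sparse} if the
variables of each monomial lie in one clique. Duplicating cliques makes $T$
rooted and binary. By \cite{BH} one can also make its depth logarithmic in the
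number of nodes, in polynomial time, if $\tau$ is replaced by $3\tau$.

\subsection{The data}
Besides $V$ and the $f_j$, we are given a cost $u\in\R[\x]$ and a set
$\bC=\{\x\in\X:q_\ell(\x)\ge0\text{ for all }\ell\}$, defined by any number of
polynomials. All data are rational. Their total binary length, including the
clique tree, is $N\geq2$.

\begin{assumption}\label{ass-sparse}
All the polynomials have degree at most $D$. There is one clique tree of size
$\tau$ on the variables $(\x,\ba,\omega)$ for which $V,u,f_1,\ldots,f_s$ are
sparse, and each $q_\ell$ uses the variables of a single clique.
\end{assumption}

\begin{assumption}\label{ass-cond}
A number $\Gamma\ge1$ is given such that:

(i) all coefficients are at most $\Gamma$ in absolute value;

(ii) the covariance matrix of \eqref{family} is $\preceq\Gamma\,\mathbf I$ on
$\X\times\A$, that is, $\nabla^2_\omega V\succeq\mathbf I/\Gamma$;

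(iii) $\sd(f_j(\x,\ba,\omega))\ge1/\Gamma$ on $\X\times\A$, for each $j$.
\end{assumption}

Condition (iii) can always be enforced by adding an independent Gaussian term
of deviation $1/\Gamma$ to each $f_j$. Outside an event of probability
$\delta$, this moves the constraints by at most
$\Gamma^{-1}\sqrt{2\log(2s/\delta)}$. We call a quantity \emph{polynomially
bounded} if it is at most $(N\Gamma)^C$ in absolute value.

\subsection{Polynomials of Gaussian vectors}

\begin{lem}\label{lem-gauss}
Let $U$ be a real polynomial of degree at most $D$ in a Gaussian vector.

(a) $\|U\|_k\le(k-1)^{D/2}\|U\|_2$ for $k\ge2$.

(b) If $Q\ge0$ is such a polynomial of degree at most $2D$, and $L\ge2$, then
$\Prob(Q>B\,\E Q)\le e^{-L^2}$, where $B:=e\,9^DL^{2D}$.

(c) If $\sd(U)>0$, then $\Prob(|U|\le r\sd(U))\le Cr^{1/D}$ for $r>0$.

(d) $|\E e^{iU}|\le\exp(-c\min\{1,\Var U\})$.
\end{lem}

\begin{proof}
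Part (a) is hypercontractivity \cite[Chapter 5]{Janson}, and (c) is the
inequality of Carbery and Wright \cite{CW}. By (a) and H\"older's inequality,
$\|Q\|_2\le9^D\|Q\|_1$. Markov's inequality for the moment of order $L^2$ then
gives (b).

For (d), write $U=U(g)$ with $g$ standard. Let $g'$ be a copy of $g$ with
correlation $\rho\in[0,1]$, and let $Z=U(g)-U(g')$. Choose $\rho$ so that
$\E Z^2=\nu:=\min\{2\Var U,9^{-D}\}$. The Hermite expansion of $e^{iU}$ shows
that its variance is at least $\frac12\E|e^{iU(g)}-e^{iU(g')}|^2$. By (a),
\[1-|\E e^{iU}|^2\ \ge\ \E(1-\cos Z)\ \ge\ \nu/2-9^D\nu^2/24\ \ge\ \nu/4.
\qedhere\]
\end{proof}

\begin{lem}\label{lem-stable}
(a) Let $Y_1,\ldots,Y_s$ be nonconstant Gaussian polynomials of degree at most
$D$. Let $Y'_j$ be any random variables with $\|Y_j-Y_j'\|_2\le r\sd(Y_j)$,
where $r\le1$. Then
\[|\Prob(\min_jY_j\le0)-\Prob(\min_jY'_j\le0)|\le Cr^{1/(2D)}.\]

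(b) Let $V,V'$ be quadratic polynomials in at most $N$ variables, with
polynomially bounded coefficients and Hessians $\succeq\mathbf I/\Gamma$.
Suppose that their nonconstant coefficients differ by at most $\beta\le1$. The
corresponding Gaussian vectors can be coupled so that $\omega-\omega'$ is
Gaussian and $\E|\omega-\omega'|^2\le(N\Gamma)^C\beta$.

(c) Under Assumptions \ref{ass-sparse} and \ref{ass-cond}, the functions $\pi$
and $\kappa$ change by at most $\delta$ when each coordinate of the argument
moves by at most $(\delta/(N\Gamma))^C$.
\end{lem}

\begin{proof}
(a) If exactly one of $Y_j,Y'_j$ is positive, then $|Y_j|\le\sqrt r\sd(Y_j)$ or
$|Y_j-Y_j'|\ge\sqrt r\sd(Y_j)$. Use Lemma \ref{lem-gauss}(c) and Markov's
inequality.

(b) The means $m,m'$ and the covariances $\Sigma,\Sigma'$ differ by at most
$(N\Gamma)^C\beta$. Couple $m+\Sigma^{1/2}g$ with $m'+\Sigma'^{1/2}g$, and use
$\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$.

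(c) By (b) and H\"older's inequality, a move of size $\beta$ changes $f_j$ by
at most $(N\Gamma)^C\sqrt\beta$ in $L^2$. Apply (a) and Assumption
\ref{ass-cond}(iii).
\end{proof}

\section{A dimension-free cover of the sparse laws}

Let $\mathscr{L}(D,\tau,M)$ be the set of laws of all vectors
$Y(\omega)\in\R^M$ of the following kind. The vector $\omega$ is centered
Gaussian, of any dimension, with covariance $J^{-1}$. The entries of $Y$ are
polynomials of degree at most $D$, with $\E|Y|^2\le M$. Both $Y$ and
$\omega^TJ\omega$ are sparse for one clique tree of size $\tau$. The tree is
arbitrary, and no bound on $J$ is imposed.

\begin{thm}\label{th-entropy}
For $0<\eta<1/3$, the set $\mathscr{L}(D,\tau,M)$ is covered by at most
$\exp(C\log^C(1/\eta))$ balls of $W_2$-radius $\eta$.
\end{thm}

The proof is given in \S\ref{proof-entropy}. We first record the decomposition
on which it rests.

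\subsection{Cuts and pieces}\label{sec-cuts}
For a set $P$ of nodes, let $\inn(P)$ be the set of indices $i$ such that all
nodes containing $\omega_i$ belong to $P$. Put
\[\cG_P:=\operatorname{span}\{(J\omega)_i:i\in\inn(P)\},\qquad
\Delta_PU:=U-\E[U\mid\omega_j,\ j\notin\inn(P)].\]
Since $\E[(J\omega)_i\omega_j]=\delta_{ij}$, the space $\cG_P$ is the orthogonal
complement of the $\omega_j$, $j\notin\inn(P)$, in the linear span of $\omega$.
Both $\cG_P$ and the orthogonal projection $\Delta_P$ increase with $P$.

Let $P$ and $P'$ be disjoint. No clique meets both $\inn(P)$ and $\inn(P')$,
and $\E[(J\omega)_i(J\omega)_j]=J_{ij}$. Hence $\cG_P\perp\cG_{P'}$, and the
projections $\Delta_P,\Delta_{P'}$ commute. One of the two annihilates any
given monomial of $Y$, so
\begin{equation}\label{nocross}
\Delta_P\Delta_{P'}Y=0 .
\end{equation}

A \emph{cut} is a set $R$ of nodes, and its \emph{pieces} are the connected
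components of $T\setminus R$. A binary tree has at most $2|R|+1$ pieces. Let
$\cH_R$ be the span of the variables in the cliques of $R$. Its dimension is at
most $\tau|R|$. With $P$ running over the pieces,
\begin{equation}\label{split}
\cH_R^\perp=\cG_{T\setminus R}=\bigoplus_P\cG_P,\qquad
Y=\E[Y\mid\cH_R]+\sum_P\Delta_PY .
\end{equation}
The conditional mean of $(\omega_i)_{i\in\inn(P)}$ given $\cH_R$ depends only
on the cliques of $R$ adjacent to $P$. So $\Delta_PY$ is a polynomial in
$\cG_P$ and in the variables of those cliques. Given $\cH_R$, the vectors
$\Delta_PY$ are independent and centered.

\subsection{Basic idea}
Consider $\E e^{i\xi\cdot Y}$ and condition on a cut. If many pieces have a
large conditional variance, the conditional expectation is negligible by Lemma
\ref{lem-gauss}(d). If all pieces have a small conditional variance, it is
determined by a few conditional moments. We must exclude the intermediate case.

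The obstacle is that the conditional variances depend on the values of the cut
variables, and refining the cut creates new such variables. However, the
component of highest degree does not depend on these new values. We therefore
refine once for each degree, from $D$ down to $1$.

\section{An approximation scheme}

\subsection{Computing one law}

\begin{lem}\label{lem-eval}
Let $\omega$ have density proportional to $e^{-V(\omega)}$, where $V$ is
quadratic with Hessian $\succeq\mathbf I/\Gamma$. Let $Y(\omega)\in\R^M$ have
degree at most $D$. Suppose that $V$ and $Y$ are sparse for one clique tree of
size $\tau$, with coefficients bounded by $\Gamma$. For $0<\zeta<1$, one can
compute in time $(N\Gamma/\zeta)^C$ a finitely supported rational law within
$W_2$-distance $\zeta$ of the law of $Y$.
\end{lem}

\begin{proof}
Assign each monomial to a clique that contains it. Condition $\omega$ on a cube
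$[-b,b]^p$ with $b=(N\Gamma/\zeta)^C$. By the Gaussian tail bound, this moves
the law of $Y$ by at most $\zeta/2$. Divide the cube into cells of side $1/Q$.
On each cell, $V$ and $Y$ vary by at most $(N\Gamma b)^C/Q$.

Replace each cell by one of its corners. Give the corner a weight equal to the
product of the clique factors of $e^{-V}$, each computed to relative accuracy
$1/Q$. Round each clique term of $Y$ to a multiple of $1/Q$. After
normalization, the cell probabilities change by at most $(N\Gamma b)^C/Q$ in
total variation. Also $|Y|\le(N\Gamma b)^C$ on the cube. A suitable
$Q=(N\Gamma/\zeta)^C$ thus gives a total error of at most $\zeta$.

The resulting discrete law is computed exactly from the leaves to the root. At
each node, tabulate the total weight for each value of the variables shared
with the parent and each value of the partial sum of $Y$. The tables and their
entries have size $(N\Gamma/\zeta)^C$.
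\end{proof}

\subsection{Computing all laws}
Write $\theta$ for a vector of parameters in a cube $[-1,1]^k$. Later it will be
$\ba$ or $\x$. Let $\mathbf G$ be the set of points of this cube whose
coordinates are multiples of $1/Q$ and which satisfy given polynomial
inequalities, each on a single clique.

\begin{thm}\label{th-cover}
Let $V(\theta,\omega)$ and $F(\theta,\omega)\in\R^M$ have degree at most $D$,
be sparse for one clique tree of size $\tau$, and satisfy Assumption
\ref{ass-cond}(i)--(ii). Let $F_\theta$ denote $F(\theta,\omega)$ under the
Gaussian law $\propto e^{-V(\theta,\cdot)}$. For $0<\delta,\zeta<1/3$, one can
compute in time
\[(N\Gamma Q/\zeta)^C\exp(C\log^C(1/\delta))\]
a list $\mathbf L\subset\mathbf G$ with the following property. For every
$\theta\in\mathbf G$ there are $\theta'\in\mathbf L$ and a coupling such that
\begin{equation}\label{cover}
\|\lambda\cdot(F_\theta-F_{\theta'})\|_2\ \le\
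\delta\,\sd(\lambda\cdot F_\theta)+\zeta|\lambda|
\qquad\text{for all }\lambda\in\R^M .
\end{equation}
\end{thm}

\begin{proof}
Make the tree binary with $h\le C\log N$ levels, and assign each monomial to a
clique that contains it. Put $\eta=\delta/(30h)$ and
$\beta=(\zeta/(N\Gamma))^{C_0}$, with $C_0$ large.

\smallskip\noindent\emph{States.}
The \emph{separator} of a node $v$ consists of the variables shared with its
parent. It is empty at the root. The other variables of the subtree of $v$ are
called \emph{inner}. Let $V_v$ and $F_v$ collect the monomials assigned to this
subtree. They include all monomials with an inner variable.

Fix the parameters that occur in the subtree. Let $\omega_S$ and $\omega_I$ be
the separator and inner noise variables. Then $\omega_I$ is an affine function
of $\omega_S$ plus a centered Gaussian residual, independent of all non-inner
noise variables. The inverse covariance of the residual is
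$\nabla^2_{\omega_I}V\succeq\mathbf I/\Gamma$. Substitution gives
\[F_v=\sum_{|\gamma|\le D}\omega_S^\gamma\,Y_{v,\gamma}.\]
The vector $Y_v=(Y_{v,\gamma})_\gamma$ has dimension $M_v\le C$, and it is a
sparse polynomial of the residual. Integrating $e^{-V_v}$ over $\omega_I$ gives
a constant times $e^{-\overline V_v(\omega_S)}$, with $\overline V_v$ quadratic
and $\overline V_v(0)=0$.

The \emph{key} of this partial assignment consists of the values of the
separator parameters, together with the following numbers rounded to multiples
of $\beta/M_v$: the coefficients of $\overline V_v$, the entries of $\E Y_v$,
and the entries of $\Sigma_v:=\Cov Y_v$. These numbers are rational and
polynomially bounded. Linear algebra and Wick's formula compute them in
polynomial time. There are at most $(N\Gamma Q/\zeta)^C$ keys.

Add $2\beta\mathbf I$ to the rounded covariance, take its $LDL^T$
factorization, and round the diagonal factor up to powers of $4$. This gives a
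rational matrix $\Lambda$, determined by the key, with
\begin{equation}\label{white}
\Sigma_v+\beta\mathbf I\ \preceq\ \Lambda\Lambda^T\ \preceq\
4(\Sigma_v+3\beta\mathbf I).
\end{equation}
The \emph{shape} of the assignment is the law of
$Z_v:=\Lambda^{-1}(Y_v-\E Y_v)$. It belongs to $\mathscr{L}(D,3\tau,M_v)$.

\smallskip\noindent\emph{Algorithm.}
Proceed from the leaves to the root. A \emph{candidate} at $v$ is a consistent
combination of one stored assignment for each child with grid values for the
parameters in $I_v$ that satisfy the inequalities on $I_v$. Approximate its
shape within $\eta$ by Lemma \ref{lem-eval}. Store the candidate unless some
stored assignment has the same key and an approximate shape within $5\eta$ of
its own. Each comparison is a transportation problem. The list $\mathbf L$ is
what is stored at the root.

Stored shapes with the same key are more than $3\eta$ apart. By Theorem
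\ref{th-entropy}, their number is at most
\[\exp(C\log^C(30h/\delta))\ \le\ C'N\exp(C'\log^C(1/\delta)),\]
because $(\log\log N)^C=o(\log N)$. This proves the bound on the running time.
Moreover, each candidate has a stored \emph{representative} with the same key
and a shape within $7\eta$ of its own.

\smallskip\noindent\emph{Error.}
Start from a point of $\mathbf G$ and treat the levels from the deepest to the
root. At each level, replace the assignment on the subtree of every node by its
representative. Inductively, the assignments being replaced are candidates.
Separator values do not change, so the point stays in $\mathbf G$.

Consider one level, with the points $\theta$ before and $\theta'$ after the
replacement. Let $\omega_O$ be the noise variables that are not inner for any
node $v$ of this level. Then
\[\lambda\cdot F_\theta=\lambda\cdot F_0(\omega_O)+\sum_v\lambda_v\cdot Y_v,
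\qquad\lambda_v:=(\omega_{S}^\gamma\,\lambda)_\gamma ,\]
where $S$ is the separator of $v$. The vectors $\omega_O$ and $Y_v$ are all
independent. The same formula holds for $\theta'$, with the same $F_0$.

First keep $\omega_O$ and the means $\E Y_v$ fixed. Couple each $Z_v$ optimally
with its replacement $Z'_v$, independently of everything else. Given
$\omega_O$, the differences $\lambda_v\cdot\Lambda(Z_v-Z'_v)$ are independent
and centered. By \eqref{white}, their sum has second moment at most
\[196\,\eta^2\sum_v\E\big(\lambda_v^T\Sigma_v\lambda_v+3\beta|\lambda_v|^2\big).\]
The important point is that
\[\sum_v\E\,\lambda_v^T\Sigma_v\lambda_v
=\E\Var(\lambda\cdot F_\theta\mid\omega_O)\ \le\ \Var(\lambda\cdot F_\theta),\]
whatever the number of nodes on the level.

Next replace the means, each of which moves by at most $\beta$. Finally replace
$\omega_O$ by $\omega_O'$. The exponents of their densities differ only through
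the $\overline V_v$, whose coefficients have the same roundings. Their Hessians
are Schur complements, hence $\succeq\mathbf I/\Gamma$. So Lemma
\ref{lem-stable}(b) applies. All coefficients and all moments of fixed order
are polynomially bounded, and we obtain a coupling with
\[\|\lambda\cdot(F_\theta-F_{\theta'})\|_2\le
14\eta\,\sd(\lambda\cdot F_\theta)+(N\Gamma)^C\sqrt\beta\,|\lambda|
\qquad\text{for all }\lambda .\]
Here $C$ does not depend on $C_0$. The right side also bounds the change in the
standard deviation. Glue the couplings of the $h$ levels together. Since
$(1+14\eta)^h-1\le\delta$, we get \eqref{cover} when $C_0$ is large.
\end{proof}

\subsection{Main result}

\begin{thm}\label{th-main}
Let Assumptions \ref{ass-sparse} and \ref{ass-cond} hold with $D,\tau,s$ fixed,
and let $0<\delta<1/3$. Each of the following can be done deterministically in
time \eqref{time}.

(i) Given a rational $\x\in\X$ as part of the input, compute $\hat\kappa$ and
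$\hat\ba\in\A$ with $|\hat\kappa-\kappa(\x)|\le\delta$ and
$\pi(\x,\hat\ba)\ge\kappa(\x)-\delta$.

(ii) If $n$ is fixed, compute a polynomial $w$ with
$\kappa\le w\le\kappa+\delta$ on $\X$. In particular \eqref{sandwich} holds.

(iii) Suppose that $n$ is fixed, or that $t$ is fixed and $V$ does not depend
on $\ba$. Either report correctly that $\bC\cap\X^*_{\varepsilon-\delta}$ is
empty, or compute $\hat\x\in\X^*_\varepsilon$ with $q_\ell(\hat\x)\ge-\delta$
for all $\ell$ and
\[u(\hat\x)\ \le\ \inf\{u(\x):\x\in\bC\cap\X^*_{\varepsilon-\delta}\}+\delta .\]
\end{thm}

\begin{proof}
By Lemma \ref{lem-stable}(c), there is an integer $Q\le(N\Gamma/\delta)^C$ such
that moving each coordinate by at most $1/Q$ changes $\pi,\kappa,u$ and the
$q_\ell$ by at most $\delta/8$. Choose $\delta'=c\,\delta^{2D}$ so that the
bound in Lemma \ref{lem-stable}(a) is at most $\delta/8$ for $r=2\delta'$.

(i) Apply Theorem \ref{th-cover} to $\theta=\ba$ and $F=(f_j(\x,\cdot,\cdot))_j$,
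with tolerances $\delta'$ and $\zeta=\delta'/\Gamma$. By Assumption
\ref{ass-cond}(iii) and Lemma \ref{lem-stable}(a), the list contains a point
$\ba'$ with $\pi(\x,\ba')\ge\kappa(\x)-\delta/4$. Lemmas \ref{lem-eval} and
\ref{lem-stable}(a) give $\pi(\x,\cdot)$ within $\delta/4$ at each point of the
list. Return the largest value and its point.

(ii) The Bernstein polynomial of $\kappa$ with degree $CQ^2/\delta$ in each
variable is within $\delta/4$ of $\kappa$, by Chebyshev's inequality. Replace
the values of $\kappa$ at its nodes by approximations within $\delta/4$,
obtained from (i). Then add $\delta/2$.

(iii) Let $\mathbf G$ be the set of grid points of $\X$ at which all
$q_\ell\ge-\delta$. We first find a list $\mathbf L\subset\mathbf G$ such that
every $\x\in\bC$ has some $\x'\in\mathbf L$ with
\begin{equation}\label{listx}
|\kappa(\x')-\kappa(\x)|\le\delta/4,\qquad|u(\x')-u(\x)|\le\delta/4 .
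\end{equation}
If $n$ is fixed, take $\mathbf L=\mathbf G$. Otherwise write
$f_j=\sum_\alpha\ba^\alpha f_{j\alpha}(\x,\omega)$. The vector
$F=(u,(f_{j\alpha}))$ has bounded dimension. Apply Theorem \ref{th-cover} to it
with $\theta=\x$ and tolerances $\delta'$ and $\zeta=c\,\delta'/\Gamma$. For
each $\ba\in\A$, the constraint $f_j$ is of the form $\lambda\cdot F$ with
$|\lambda|\le C$. So \eqref{cover} and Lemma \ref{lem-stable}(a) control
$\pi(\cdot,\ba)$ for all $\ba$ at once. The cost has zero variance, so it
changes by at most $\zeta$. Adding the error of rounding $\x$ to the grid gives
\eqref{listx}.

Compute $\kappa$ within $\delta/4$ on $\mathbf L$ by (i). Accept the points
whose computed value is below $\varepsilon-\delta/4$. They belong to
$\X^*_\varepsilon$. If $\x\in\bC\cap\X^*_{\varepsilon-\delta}$, then its point
$\x'$ is accepted. Return the accepted point of least cost, or report emptiness
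if there is none.
\end{proof}

\section{Limits of sparsity}\label{sec-limits}

In the three results below the noise is standard Gaussian, and $\ba$ enters
through the constraints. The Exponential Time Hypothesis (ETH) asserts that for
some $c>0$, 3-SAT with $k$ variables cannot be solved in time $O(2^{ck})$.

\subsection{Dependence on the accuracy}

\begin{thm}\label{th-eth}
Assume ETH. Let $D=4$, $s=1$, $\tau\ge6$ and $1\le b<(\tau-3)/2$. No algorithm
computes $\kappa(\x)$ within $\delta$, for all data satisfying Assumptions
\ref{ass-sparse} and \ref{ass-cond}, in time
$(N\Gamma)^{O(1)}\exp(O(\log^b(1/\delta)))$. In particular, none runs in time
polynomial in $N$, $\Gamma$ and $1/\delta$.
\end{thm}

The proof is given in \S\ref{proof-eth}.

\subsection{Joint chance-constraints}

\begin{prop}\label{prop-joint}
If $s$ is part of the input, computing $\kappa$ within $1/20$ is NP-hard. This
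holds with $D=\tau=2$, $p=1$ and $\Gamma=10$, even when every constraint lies
in a single clique.
\end{prop}

\begin{proof}
It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at
most a fraction $0.88$ of the $m$ clauses can be satisfied \cite{Hastad}. Give
clause $k$ a rational interval $[b_k-r_k,b_k+r_k]\subset[-3,3]$ of Gaussian
measure between $0.99/m$ and $1/m$, with the intervals disjoint. For each
literal of clause $k$, with variable $i$ and sign $\sigma=\pm1$, introduce the
constraint polynomial
\[\big((\omega-b_k)^2-\sigma\,r_k^2\,a_i\big)/10 .\]
Up to a null set, its violation set lies in the $k$-th interval. It is null if
$\sigma a_i\le0$, and it is the whole interval if $\sigma a_i=1$. Hence
$\kappa\ge0.99$ in the first case and $\kappa\le0.88$ in the second. The
cliques are $\{\omega,a_i\}$.
\end{proof}

\subsection{Many decisions and many parameters}

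\begin{prop}\label{prop-both}
If $n$ and $t$ are both part of the input, it is NP-hard to distinguish
$\X^*_{0.01}\ne\emptyset$ from $\X^*_{0.99}=\emptyset$. This holds with
$D=\tau=3$, $s=p=1$ and $\Gamma$ polynomial in $N$.
\end{prop}

The proof is given in \S\ref{proof-both}.

\begin{rem}
In these instances one can replace each $a_i$ in the constraints by a new
Gaussian variable with mean $a_i$ and deviation $(\delta/(N\Gamma))^C$. By
Lemma \ref{lem-stable}(a) and a union bound, this changes $\kappa$ by an
arbitrarily small fixed fraction of $\delta$. The new value of $\Gamma$ is
polynomial in $N\Gamma/\delta$. The three obstructions therefore persist in the
original format of \cite{LW}, for independent Gaussians whose means alone are
ambiguous.
\end{rem}

\section{Conclusion}

For well-conditioned Gaussian families and a fixed number of constraints,
bounded cliques make distributionally robust polynomial chance-constraints
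tractable at every fixed accuracy. The reason is that sparse polynomials
produce few different laws, however many variables they have. The
quasi-polynomial dependence on the accuracy is unavoidable under ETH. It remains
open to find its exact exponent, to treat discrete noise, and to reach the same
bound with a semidefinite hierarchy.

\section{Appendix}

\begin{lem}\label{lem-cut}
Let $\mathrm w\ge0$ be a nondecreasing function of sets of nodes of a rooted
tree. Suppose that $\sum_i\mathrm w(P_i)\le r$ whenever the $P_i$ are disjoint.
For every $\rho>0$ there is a cut with at most $r/\rho$ nodes, all of whose
pieces have weight at most $\rho$.
\end{lem}

\begin{proof}
Take a deepest node whose remaining subtree has weight above $\rho$. Put it in
the cut, delete that subtree, and repeat. The deleted sets are disjoint, so
there are at most $r/\rho$ steps. Each piece is either the remaining subtree of
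a child of a chosen node, or what is left at the end.
\end{proof}

\subsection{Proof of Theorem \ref{th-entropy}}\label{proof-entropy}
We may assume that $\eta$ is small and that $T$ is binary. Put
$L=\lceil2\log(1/\eta)\rceil$, and let $B$ be as in Lemma \ref{lem-gauss}(b).
Define $\Theta_{D+1}=0$ and, for $d=D,\ldots,1$,
\[K_d=4B\Theta_{d+1}+L^2+1,\qquad\Theta_d=2(K_d+1)+2B\Theta_{d+1}.\]
All these numbers are at most $L^C$. Write $f=\xi\cdot Y$, where $\xi\in\R^M$
and $|\xi|\le e^L$.

We construct cuts
\[\emptyset=R_{D+1}\subset R_D\subset\cdots\subset R_1\subset R_0\]
with at most $L^C$ nodes. They depend on $Y$ but not on $\xi$. Write $\cH_d$
for $\cH_{R_d}$. We choose nested orthonormal bases of these spaces, and denote
the resulting standard Gaussian coordinates by $g$.

\smallskip\noindent\emph{Step 1: the cuts $R_D,\ldots,R_1$.}
Suppose that $R_{d+1}$ is known. Expand $Y$ in the orthonormal Hermite
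polynomials $h_\gamma$ of the basis of $\cH_{d+1}$. This gives
\begin{equation}\label{zU}
f=\sum_{k=1}^rz_kU_k,\qquad z=(\xi_jh_\gamma(g))_{j\le M,\,|\gamma|\le D},
\end{equation}
where $r\le L^C$. The $U_k$ are polynomials in $\cH_{d+1}^\perp$ that do not
depend on $\xi$, and $\sum_k\|U_k\|_2^2\le M$.

For a set $P$ of nodes outside $R_{d+1}$, let $S(P)$ be the Gram matrix of the
projections of the $U_k$ onto the $d$-th Wiener chaos of $\cG_P$. It increases
with $P$. For disjoint sets $P_i$ the spaces $\cG_{P_i}$ are orthogonal, so
$\sum_iS(P_i)\preceq S(\bigcup_iP_i)$. For the pieces $P$ of a cut
$R\supset R_{d+1}$ we have equality:
\[S(T\setminus R)=\sum_PS(P).\]
Indeed, by \eqref{split} no Hermite term of $Y$ involves two different pieces.

Start with $R=R_{d+1}$ and put $S_R=S(T\setminus R)+e^{-4L}\mathbf I$. Apply
Lemma \ref{lem-cut} with
\[\mathrm w(P)=\tr\big(S_R^{-1}S(P\setminus R)\big),\qquad\rho=1/(2L^2).\]
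Adding the resulting nodes to $R$ gives a cut $R'$ with at most $2rL^2$ new
nodes. Each of its pieces satisfies $S(P)\preceq S_R/(2L^2)$.

If $S_{R'}\succeq S_R/2$, stop and put $R_d=R'$. Otherwise
$\det S_{R'}\le\frac12\det S_R$, because $S_{R'}\preceq S_R$, and we repeat
with $R'$ in place of $R$. The expansion \eqref{zU} is kept fixed during this
iteration. All eigenvalues of $S_R$ lie in $[e^{-4L},M+1]$, so there are at
most $CrL$ rounds. Thus $|R_d|\le L^C$.

For the pieces $P$ of $R_d$, put $N_P=z^TS(P)z$ and $N_d=\sum_PN_P$. These are
polynomials in $\xi$ and in the coordinates of $\cH_{d+1}$. The stopping rule
gives
\begin{equation}\label{spread}
N_P\le\big(N_d+e^{-4L}|z|^2\big)/L^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: the cut $R_0$.}
Use \eqref{zU} with $d=0$. Now let $S(P)$ be the Gram matrix of the
$\Delta_PU_k$. By \eqref{nocross}, $\sum_iS(P_i)\preceq\Cov U$ for disjoint
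sets $P_i$ outside $R_1$. Apply Lemma \ref{lem-cut} once, with
\[\mathrm w(P)=\tr\big((\Cov U+e^{-4L}\mathbf I)^{-1}S(P\setminus R_1)\big),
\qquad\rho=\frac1{e^2L^{2D}B(\Theta_1+1)}.\]
Add the resulting nodes to $R_1$, and close the set under lowest common
ancestors. The closure at most doubles its size. The cut $R_0$ so obtained has
at most $L^C$ nodes, and each piece $P$ is adjacent to at most two of them.
Moreover,
\begin{equation}\label{tiny}
\E[(\Delta_Pf)^2\mid\cH_1]\le\rho\big(\Var(f\mid\cH_1)+e^{-4L}|z|^2\big).
\end{equation}

\smallskip\noindent\emph{Step 3: a finite signature.}
Let $Y_0(g)=\E[Y\mid\cH_0]$. For each piece $P$ of $R_0$, put
\[T_P=\sum_{k<L^2}\frac{i^k}{k!}\,\E[(\Delta_Pf)^k\mid\cH_0].\]
By \S\ref{sec-cuts}, this is a polynomial of degree at most $CL^2$ in $\xi$ and
$O_Pg$, where the matrix $O_P$ has at most $2\tau$ orthonormal rows. Since the
number of its variables is bounded, it has at most $L^C$ coefficients. The
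polynomials $Y_0$ and $N_d$ have bounded degree in at most $L^C$ variables, so
they also have at most $L^C$ coefficients.

All these coefficients are bounded by $\exp(L^C)$. For $T_P$, Lemma
\ref{lem-gauss}(a) and H\"older's inequality bound the $L^2$ norm of the
coefficient of each monomial in $\xi$. This bounds its Hermite coefficients,
and hence its ordinary coefficients. For $Y_0$ and $N_d$, use $\E|Y|^2\le M$.

Round these coefficients, and the entries of the $O_P$, to a grid of mesh
$\exp(-L^{C_1})$. Mark the rounded objects with a tilde. If $C_1$ is large, the
values of $N_d$, $\xi\cdot Y_0$ and $T_P$ change by at most $e^{-L^2}$ whenever
$|\xi|\le e^L$ and $\max_i|g_i|\le L$.

The \emph{signature} of $Y$ consists of $\dim\cH_0$, the number of pieces and
all the rounded numbers. There are at most $\exp(L^C)$ signatures. With
$\langle y\rangle:=y/\max\{1,|y|\}$, the signature determines the function
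\[\psi(\xi)=\E\Big[\prod_{d=1}^D\mathbf 1\{\tilde N_d\le K_d\}\
e^{i\xi\cdot\tilde Y_0}\prod_P\langle\tilde T_P\rangle\Big].\]
We claim that
\begin{equation}\label{fourier}
|\E e^{i\xi\cdot Y}-\psi(\xi)|\le e^{-cL^2}\qquad\text{for }|\xi|\le e^L .
\end{equation}

\smallskip\noindent\emph{Step 4: an exceptional event.}
Fix $\xi$. Given $\cH_{d+1}$, decompose $f$ into Wiener chaoses of
$\cH_{d+1}^\perp$, and let $f_{>d}$ be the part of order greater than $d$. Put
\[m_{d+1}=\E[f_{>d}^2\mid\cH_{d+1}]\qquad(0\le d\le D).\]
Thus $m_{D+1}=0$ and $m_1=\Var(f\mid\cH_1)$. Let $\cE$ be the event that at
least one of the following fails:
\begin{gather*}
\max_i|g_i|\le L;\qquad\E[f_{>d}^2\mid\cH_d]\le Bm_{d+1}\quad(1\le d\le D);\\
\E[(\Delta_Pf)^2\mid\cH_0]\le B\,\E[(\Delta_Pf)^2\mid\cH_1]\quad
(P\text{ a piece of }R_0).
\end{gather*}
Lemma \ref{lem-gauss}(b), applied conditionally, gives
$\Prob(\cE)\le L^Ce^{-L^2}$. Outside $\cE$, each vector $z$ in \eqref{zU}
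satisfies $|z|^2\le e^{2L}L^C\le e^{4L}$.

Let $1\le d\le D$. Fix the values of $\cH_d$, and regard $f$ as a polynomial in
$\cH_d^\perp$. Its part of order at least $d$ is a sum of two terms.
\begin{itemize}
\item The first comes from the part of order exactly $d$ in $\cH_{d+1}^\perp$.
It is the projection of that part onto the $d$-th chaos of $\cH_d^\perp$, so it
does not depend on the new coordinates. Its component in the piece $P$ of $R_d$
has squared norm $N_P$.
\item The second comes from $f_{>d}$. Outside $\cE$, its squared norm is at
most $Bm_{d+1}$.
\end{itemize}
Hence $m_d\le2N_d+2Bm_{d+1}$ outside $\cE$. By induction, outside $\cE$,
\begin{equation}\label{invariant}
\tilde N_{j}\le K_{j}\ \text{ for all }j\ge d\quad\Longrightarrow\quad
m_d\le\Theta_d .
\end{equation}

\smallskip\noindent\emph{Step 5: some threshold is exceeded.}
Let $A_d$ be the event that $d$ is the largest index with $\tilde N_d>K_d$. It
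is determined by $\cH_{d+1}$. On $A_d\setminus\cE$ we have
$m_{d+1}\le\Theta_{d+1}$ by \eqref{invariant}, and $N_d\ge4B\Theta_{d+1}+L^2$.

For a piece $P$ of $R_d$, put $\sigma_P^2=\E[(\Delta_Pf)^2\mid\cH_d]$. Let
$e_P$ be the squared norm of the projection of the second term of Step 4 onto
the $d$-th chaos of $\cG_P$. Then $\sum_Pe_P\le B\Theta_{d+1}$, and
\[\sigma_P^2\ \ge\ y_P:=\max\{N_P/2-e_P,\,0\}.\]
We have $\sum_Py_P\ge N_d/4$, while \eqref{spread} gives $y_P\le N_d/L^2$.
Since $N_d\ge L^2$,
\[\sum_P\min\{1,\sigma_P^2\}\ \ge\ \frac{L^2}{N_d}\sum_Py_P\ \ge\ L^2/4 .\]
Conditional independence and Lemma \ref{lem-gauss}(d) now give
$|\E[e^{if}\mid\cH_d]|\le e^{-cL^2}$ on $A_d\setminus\cE$. Therefore
\[|\E[\mathbf 1_{A_d}e^{if}]|\le e^{-cL^2}+\Prob(\cE).\]

\smallskip\noindent\emph{Step 6: no threshold is exceeded.}
Outside $\cE$ and all the $A_d$, \eqref{invariant} gives $m_1\le\Theta_1$. By
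\eqref{tiny}, each piece of $R_0$ then satisfies
\[\E[(\Delta_Pf)^2\mid\cH_0]\le e^{-2}L^{-2D}.\]
By Lemma \ref{lem-gauss}(a), the conditional absolute moment of $\Delta_Pf$ of
order $L^2$ is at most $e^{-L^2}$. Taylor's formula yields
$|\E[e^{i\Delta_Pf}\mid\cH_0]-T_P|\le e^{-L^2}$. Now
\[\E[e^{if}\mid\cH_0]=e^{i\xi\cdot Y_0}\prod_P\E[e^{i\Delta_Pf}\mid\cH_0].\]
The map $\langle\cdot\rangle$ is $1$-Lipschitz and fixes the unit disc. So, on
the event considered, this product differs from the integrand of $\psi$ by at
most $L^Ce^{-L^2}$. Both have modulus at most $1$ everywhere. Together with
Step 5, this proves \eqref{fourier}.

\smallskip\noindent\emph{Step 7: conclusion.}
Let $Y$ and $Y'$ have the same signature. Add to each an independent
$N(0,\eta^2\mathbf I)$ vector, which moves its law by at most $\eta\sqrt M$. By
\eqref{fourier} and Fourier inversion, the two densities differ everywhere by
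at most
\[Ce^{ML-cL^2}+C\int_{|\xi|>\eta^{-2}}e^{-\eta^2|\xi|^2/2}\,d\xi\ \le\
\eta^{M+4}.\]
Their fourth moments are bounded by Lemma \ref{lem-gauss}(a). Integrating over
the ball of radius $1/\eta$, and using Markov's inequality outside it, bounds
their total variation distance by $C\eta^4$. Under a maximal coupling, the
Cauchy--Schwarz inequality bounds the mean squared distance by $C\eta^2$. So
the laws of $Y$ and $Y'$ are within $C\eta$ in $W_2$. Choose one law for each
signature that occurs, and rescale $\eta$. \qed

\subsection{Proof of Theorem \ref{th-eth}}\label{proof-eth}
Under ETH, the maximum cut of a multigraph with $m$ edges cannot be computed in
time $2^{o(m)}$. This follows from sparsification \cite{IPZ} and the standard
linear-size reductions from 3-SAT. Take such a graph, without isolated
vertices, with one parameter $a_k$ for each vertex and no decision variable.

Put $r=\tau-2$, and let $z\in\R^r$ be standard Gaussian. Let $q\ge3$ be the
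least odd integer for which there are at least $m$ monomials of degree $q$ in
$z$. Then $q=O(m^{1/(r-1)})$ and $m\le q^{O(1)}$.

\smallskip\noindent\emph{Encoding the graph.}
Orthonormalize $m$ of these monomials in $L^2$, one for each edge. The
resulting forms have coefficients at most $1$ in absolute value, as one sees
from their top Hermite components. Round the coefficients to accuracy
$q^{-Cq}$, and combine the forms with the signed incidence matrix of the graph.
This gives rational forms $P_k(z)$ of degree $q$ with
\[\Big|\E\Big(\sum_ka_kP_k\Big)^2-4\operatorname{cut}(\ba)\Big|\le\frac14
\qquad\text{for all }\ba\in\{-1,1\}^t .\]
For $|\gamma|=q$, the finite difference
$\sum_{\alpha\le\gamma}(-1)^{|\gamma-\alpha|}\binom\gamma\alpha(\alpha\cdot z)^j$
vanishes if $j<q$ and equals $q!\,z^\gamma$ if $j=q$. We thus obtain rational
numbers $b_{k\alpha}$, $\alpha\in\{0,\ldots,q\}^r$, bounded by $q^{O(1)}$, with
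\begin{equation}\label{fd}
\sum_\alpha b_{k\alpha}(\alpha\cdot z)^j=0\quad(j<q),\qquad
\sum_\alpha b_{k\alpha}(\alpha\cdot z)^q=P_k(z).
\end{equation}

\smallskip\noindent\emph{The constraint.}
Let $g_*$ and $g_{k\alpha\pm}$ be further independent standard Gaussians. Let
$\rho=q^{-C_2q}$, with $C_2$ a large integer, and let $\nu=\rho^{2q+1}$. Put
\begin{gather*}
G_0=\rho\sum_{k,\alpha,\pm}\pm(\alpha\cdot z)(g_{k\alpha\pm}^2-1),\qquad
G_k=\rho\sum_{\alpha,\pm}b_{k\alpha}(\alpha\cdot z)(g_{k\alpha\pm}^2-1),\\
f=g_*-y_0-\nu^2|\ba|^2+G_0+\nu\sum_ka_kG_k .
\end{gather*}
The polynomial $f$ has degree $4$, bounded coefficients and variance at least
$1$. Its cliques are $\{g_*\}$ and $\{z,a_k,g_{k\alpha\pm}\}$, of size at most
$\tau$. The input size is $m^{O(1)}$.

It remains to choose $y_0=\pm1/2$. Let $\Phi$ be the standard normal
distribution function. The ratio $-\Phi^{(2q)}/\Phi'$ is a monic odd polynomial
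of degree $2q-1$ with integer coefficients. Its value at $1/2$ is therefore an
odd multiple of $2^{1-2q}$. So one of the two signs gives
$\Lambda:=4^q\Phi^{(2q)}(y_0)\ge2/3$.

\smallskip\noindent\emph{Expansion of the probability.}
Integrating over $g_*$ gives
\[\pi(\ba)=\E\,\Phi\Big(y_0-G_0+\nu^2|\ba|^2-\nu\sum_ka_kG_k\Big).\]
Changing $z$ to $-z$ and exchanging the labels $\pm$ fixes $G_0$ and changes
the sign of each $G_k$. The term linear in $\nu$ thus vanishes, and uniformly
on $\A$,
\begin{equation}\label{taylor}
\pi(\ba)=\pi(0)+\nu^2\Big[|\ba|^2\,\E\Phi'(y_0-G_0)
+\frac12\sum_{k,l}H_{kl}a_ka_l\Big]+O(q^{C}\nu^3),
\end{equation}
where $H_{kl}=\E[G_kG_l\Phi''(y_0-G_0)]$.

We compute $H_{kl}$ for $k\ne l$ with formal power series in a variable $y$.
For a standard Gaussian $g$,
\[\E[(g^2-1)e^{y(g^2-1)}]=\E[e^{y(g^2-1)}]\sum_{j\ge1}(2y)^j .\]
Independence given $z$ yields
$\E[G_kG_le^{yG_0}\mid z]=\E[e^{yG_0}\mid z]\,B_kB_l$, where
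\[B_k=\sum_{j\ge1}(1+(-1)^j)(2y)^j\rho^{j+1}
\sum_\alpha b_{k\alpha}(\alpha\cdot z)^{j+1}
=2^q\rho^qP_k(z)\,y^{q-1}+O(y^q).\]
The last equality uses \eqref{fd} and the fact that $q$ is odd. Hence
$\E[G_kG_lG_0^j]/j!$ vanishes for $j<2q-2$, and it equals
$4^q\rho^{2q}\E[P_kP_l]$ for $j=2q-2$. Expand $\Phi''$ at $y_0$ to this order,
and bound the remainder by Lemma \ref{lem-gauss}(a). We find
\[H_{kl}=\Lambda\rho^{2q}\,\E[P_kP_l]+O(q^{Cq}\rho^{2q+1})\qquad(k\ne l),\]
where $C$ does not depend on $C_2$.

\smallskip\noindent\emph{Reading off the maximum cut.}
For large $C_2$ we have $\E\Phi'(y_0-G_0)\ge1/4$, while every entry of $H$ is
at most $q^C\rho^2$ in absolute value. So the bracket in \eqref{taylor} is
convex, and it attains its maximum at a vertex of $\A$. Its diagonal terms take
the same value at all vertices. With $\mathbf 1=(1,\ldots,1)$, we conclude that
\[\Big|\frac{\kappa-\pi(\mathbf 1)}{2\Lambda\nu^2\rho^{2q}}
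-\max_{\ba\in\{-1,1\}^t}\operatorname{cut}(\ba)\Big|\le\frac14 .\]
The number $\pi(\mathbf 1)$ is the value of $\kappa$ for the instance in which
$\ba=\mathbf 1$ has been substituted. Two calls with accuracy
$\delta=\nu^2\rho^{2q}/10$ therefore determine the maximum cut. Finally
$\log(1/\delta)=O(q^2\log q)$, so $\log^b(1/\delta)=o(m)$ when $2b<\tau-3$.
This contradicts ETH. \qed

\subsection{Proof of Proposition \ref{prop-both}}\label{proof-both}
Take a 3-CNF formula with $m$ clauses in $n$ variables. Let $\ell_k(\x)$ be the
sum of $(1\pm x_i)/2$ over the literals of clause $k$. Let $y$ be an affine
function of a parameter $a_0$, with range $[2,3m+1]$. Let $h_k(y)$ be $1$ for
$|y-3k|\le1/2$, be $0$ for $|y-3k|\ge3/2$, and be affine in between. Put
\[\Psi(\x,y)=18n\operatorname{dist}(y,\mathbb Z)^2+\sum_kh_k(y)\ell_k(\x)
-2\sum_i(1-x_i^2)-\frac14 .\]

If $\x\in\{-1,1\}^n$ satisfies the formula, then $\sum_kh_k\ell_k$ is
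$3$-Lipschitz in $y$ and is at least $1/2$ at the integers of the range. Hence
$\Psi(\x,\cdot)\ge1/8$. If the formula is unsatisfiable, then for any
$\x\in\X$ the signs of $\x$ falsify some clause $k$. For that clause,
$\ell_k(\x)\le\frac32\sum_i(1-x_i^2)$, so $\Psi(\x,3k)\le-1/4$.

Let $b$ run over the points of $\mathbb Z+\frac12$ in the range of $y$. Up to
an affine function, $\operatorname{dist}(y,\mathbb Z)^2$ equals
$y^2-\sum_b|y-b|$. Up to an affine function, $h_k$ is a combination of the
$|y-b|$ with coefficients at most $1/2$ in absolute value. Each $b$ occurs for
at most two clauses. Sharing the coefficient $18n$ equally among the variables,
we obtain
\[\Psi(\x,y)=\Psi_0(\x,y)-\sum_{i,b}w_{ib}(x_i)\,|y-b| .\]
Here $\Psi_0$ is a sum of quadratic polynomials in the pairs $(x_i,y)$, and the
$w_{ib}$ are affine and nonnegative on $[-1,1]$.

With new parameters $a_{ib}$ and one standard Gaussian $\omega$, put
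\[f=\Psi_0(\x,y)+\sum_{i,b}w_{ib}(x_i)\,a_{ib}\,(y-b)+\omega/100 .\]
This polynomial has degree $3$, with cliques $\{\omega\}$ and
$\{a_0,x_i,a_{ib}\}$. Minimizing over the $a_{ib}$ gives
$\kappa(\x)=\Phi(-100\min_y\Psi(\x,y))$. If the formula is satisfiable, some
$\x$ has $\kappa(\x)\le\Phi(-12.5)$. Otherwise every $\x$ has
$\kappa(\x)\ge\Phi(25)$. \qed

\end{document}
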